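# Exact Posterior Contraction Rates for the Matrix Langevin Mixture Model on the Stiefel Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sengupta et al. (2017) introduced conjugate priors for finite mixtures of Matrix Langevin distributions. Their consistency theorem states that the posterior probability of a fixed Hellinger ball around the true density tends to one almost surely. For the same model and priors, we determine how fast the ball may shrink with the sample size $N$. The almost sure radius is $\sqrt{\log\log N/(2N)}$, and its constant is sharp. In probability the rate is exactly $N^{-1/2}$, and it also holds for every derivative of the density. The concentration parameters are not truncated, and the number of components may be overspecified. We also show that the worst-case rate over bounded sets of true parameters is exactly $\sqrt{\log N/N}$ once the number of components or the Dirichlet parameters are large.

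**Keywords:** Law of the iterated logarithm, Matrix Langevin mixture model, Overfitted mixture, Posterior contraction, Stiefel manifold.

## 1. Introduction

The orientations of orbits, rigid bodies and diffusion tensors are recorded as orthonormal frames, that is, as points of a Stiefel manifold. The standard model for such data is the Matrix Langevin ($\mathcal{ML}$) distribution of Downs (1972), and heterogeneous samples are described by its mixtures. Lin, Rao and Dunson (2017) proved posterior consistency for Dirichlet process mixtures of this kind.

Our starting point is Sengupta et al. (2017), who built two families of conjugate priors for a mixture of $C$ such distributions. Their principal result on the mixture, Theorem 6, concerns a true density $f_0$ in the model. It asserts that, for every fixed $\epsilon>0$,
$$\Pi\{h(f,f_0)>\epsilon\mid X_1,\dots,X_N\}\to0\quad\text{a.s.},$$
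where $h$ is the Hellinger distance. No rate is given. The later article of Pal et al. (2020) develops these priors for a single $\mathcal{ML}$ distribution.

For general finite mixtures, the theory of Ghosal, Ghosh and van der Vaart (2000) gives the rate $\sqrt{\log N/N}$; see also Guha, Ho and Nguyen (2021). The results closest to ours require a compact parameter set. Under that assumption, the singular learning theory of Watanabe (2009) gives the rate $N^{-1/2}$ in probability for analytic models, so it would cover a truncated version of the present priors. Gassiat and van Handel (2013) prove iterated logarithm results for the maximized likelihood ratio of location mixtures with bounded parameters. Rousseau and Mengersen (2011) describe the posterior of surplus components under a second-order identifiability condition.

Neither compactness nor second-order identifiability is available here. The likelihood is unbounded when $C\ge2$, because a component can collapse onto an observation. Moreover, the $\mathcal{ML}$ density $f_F$ on $n\times p$ frames and its normalizing constant $Z(F)$ satisfy
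$$\sum_{i,j}\frac{\partial^2}{\partial F_{ij}^2}\{Z(F)f_F\}=p\,Z(F)f_F .$$
Thus $f_F$ and its first two derivatives in $F$ are linearly dependent.

We handle these difficulties in two steps. First, we show that the total weight of all highly concentrated components is at most a constant times the $L^1$ distance to $f_0$. Second, we construct maps that shrink $f-f_0$ by a prescribed factor while changing prior mass by a bounded factor. These maps give the sharp constant without any need to compute the singularities of the model.

In summary, we obtain three results.

1. The Hellinger rate is exactly $N^{-1/2}$, with Gaussian tails. The same rate holds in every $C^r$ norm (Theorem 1).
2. In the displayed consistency statement, $\epsilon$ can be replaced by $a\sqrt{\log\log N/N}$ when $a>1/\sqrt2$, and cannot when $a<1/\sqrt2$ (Theorem 2).
3. Uniformly over bounded true parameters, the rate is at most $\sqrt{\log N/N}$. For any Dirichlet parameter, this logarithm is necessary once $C$ is large (Theorem 3).

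Section 2 collects properties of the $\mathcal{ML}$ distribution. Section 3 studies the mixture model and its prior near $f_0$. Section 4 proves the three theorems, and Section 5 lists open questions.

**Notational Convention**

- $\mathcal V=\{X\in\mathbb R^{n\times p}:X^TX=\mathbf I_p\}$, where $n\ge2$ and $1\le p\le n$. Its dimension is $m$, and $\mu$ is its normalized Haar measure.
- $\langle F,X\rangle=\operatorname{tr}(F^TX)$. The Frobenius norm is $|F|$, and $\|F\|_*$ is the sum of the singular values.
- $h^2(f,g)=\int(\sqrt f-\sqrt g)^2d\mu$, as in Sengupta et al. (2017).
- $P_0=f_0\,d\mu$ is the law of the i.i.d. observations, and $\mathbb E$ is expectation over them.
- $\|\cdot\|_q$ is the $L^q(P_0)$ norm. The $C^r(\mathcal V)$ norm is chosen to dominate $\|\cdot\|_\infty$.
- $K$ is a positive constant that may change at each occurrence. It may depend on $n,p,C$, the prior, $f_0$, and quantities declared fixed. The symbol $\asymp$ denotes equality up to such constants.

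## 2. $\mathcal{ML}$ distribution on the Stiefel manifold

For $F\in\mathbb R^{n\times p}$, the $\mathcal{ML}$ density with respect to $\mu$ is
$$f_F(X)=e^{\langle F,X\rangle}/Z(F),\qquad Z(F)={}_0F_1\big(n/2,\,F^TF/4\big).$$
We write $F=MDV^T$ with $M\in\mathcal V$, $V\in O(p)$, $D=\operatorname{diag}(\mathbf d)$ and $\mathbf d\in[0,\infty)^p$.

**Lemma 1.** *Fix an integer $r\ge0$.*

*(a) $K^{-1}(1+|F|)^{-m}e^{\|F\|_*}\le Z(F)\le e^{\|F\|_*}$.*

*(b) The map $F\mapsto f_F$ is real analytic into $C^r(\mathcal V)$. Its value and first derivative have norm at most $K(1+|F|)^{m+r}$. Also, $|\log f_F-\log f_H|\le2\sqrt p\,|F-H|$.*

*(c) Given $\zeta>0$, every $F$ of sufficiently large norm admits a set $E$ with $\mu(E)\le\zeta$ and $\int_Ef_F\,d\mu\ge3/4$.*

**Proof of Lemma 1.** (a) In terms of columns, $\langle F,X\rangle=\sum_jd_jM_j^TXV_j\le\|F\|_*$, with equality at the mode $MV^T$. Within distance $(1+|F|)^{-1}$ of the mode, the exponent drops by at most one. That ball has measure at least $K^{-1}(1+|F|)^{-m}$.

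(b) The exponential series converges in $C^r$, which gives analyticity. By (a), $f_F\le K(1+|F|)^m$, and each derivative in $X$ contributes a factor of at most $K(1+|F|)$. The remaining claims follow from $\nabla_F\log f_F(X)=X-\int Yf_F(Y)\,d\mu(Y)$.

(c) Let $d_1\ge|F|/\sqrt p$ be the largest singular value, and put $E=\{X:M_1^TXV_1\ge1-\delta\}$. Under $\mu$, the vector $XV_1$ is uniform on the unit sphere. Hence $\mu(E)\le\zeta$ for a small $\delta$ that does not depend on $F$. Outside $E$ we have $f_F\le K(1+|F|)^me^{-\delta d_1}$, which tends to zero. $\square$

The next lemma allows polynomial coefficients in the usual identifiability statement. The reduction to a circle follows Kent (1983).

**Lemma 2.** *Let $\mathcal V'$ be a connected component of $\mathcal V$, and suppose the functions $\langle H_1,\cdot\rangle,\dots,\langle H_k,\cdot\rangle$ are distinct on $\mathcal V'$. If polynomials $P_l$ satisfy $\sum_lP_l(X)e^{\langle H_l,X\rangle}=0$ on $\mathcal V'$, then each $P_l$ vanishes on $\mathcal V'$.*

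**Proof of Lemma 2.** Discard the terms that vanish on $\mathcal V'$, and suppose some remain. There must be at least two.

The group $SO(n)$ is transitive on $\mathcal V'$, and linear functions have mean zero there. Hence $\langle H_l-H_j,\cdot\rangle$ is nonconstant for $l\ne j$. The matrices $A=xy^T-yx^T$ span the skew-symmetric matrices, so $\langle H_l-H_j,AX\rangle$ is a nonzero analytic function of $(X,x,y)\in\mathcal V'\times\mathbb R^{2n}$. Choose a point at which all these functions and all $P_l(X)$ are nonzero. After rescaling $A$, we may take $x,y$ orthonormal.

On the circle $t\mapsto e^{tA}X$, the $l$-th exponent is a constant plus $\operatorname{Re}(\bar a_le^{it})$, where $\operatorname{Im}a_l=\langle H_l,AX\rangle$. The numbers $a_l$ are therefore distinct. Analytic continuation in $z=e^{it}$ gives
$$\sum_lQ_l(z)\exp\{(\bar a_lz+a_l/z)/2\}=0\qquad(z\ne0),$$
where the $Q_l$ are nonzero Laurent polynomials. Let $a_1$ have maximal modulus, and take $z=sa_1$ with $s\to\infty$. Since $\operatorname{Re}(\bar a_la_1)<|a_1|^2$ for $l\ne1$, the first term dominates all the others. This is a contradiction. $\square$

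## 3. Bayesian framework for mixtures of $\mathcal{ML}$ distributions

### 3.1. Mixture model and prior

Let $\Xi$ be the set of all $\xi=(\boldsymbol\pi,\theta_1,\dots,\theta_C)$, where $\boldsymbol\pi$ is a probability vector and $\theta_c=(M_c,\mathbf d_c,V_c)\in\mathcal V\times[0,\infty)^p\times O(p)$. Put $F_c=M_cD_cV_c^T$ and $f_\xi=\sum_c\pi_cf_{F_c}$.

Under the prior $\Pi$, the variables $\boldsymbol\pi,\theta_1,\dots,\theta_C$ are independent, and $\boldsymbol\pi\sim\operatorname{Dir}(\alpha_1,\dots,\alpha_C)$ with arbitrary $\alpha_c>0$. Our only further assumption is that the density $\gamma_c$ of $\theta_c$, with respect to the product of Haar and Lebesgue measures, satisfies
$$K^{-1}e^{-K|\mathbf d|}\le\gamma_c(M,\mathbf d,V)\le Ke^{-|\mathbf d|/K}.\tag{1}$$

By Lemma 1(a), this holds for both priors of Sengupta et al. (2017), with $\nu>0$:

- The joint prior (JMDY) is proportional to $e^{\nu\langle F,\Psi\rangle}Z(F)^{-\nu}$, where $\Psi$ has spectral norm below one.
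- The independent prior has $\mathcal{ML}$ factors for $M$ and $V$, and the factor (IMDY) $e^{\nu\boldsymbol\eta^T\mathbf d}Z(F)^{-\nu}$ with $\max_j\eta_j<1$.

Their version with ordered $\mathbf d$ and a sign convention on $M$ is also covered. Apply a uniformly random permutation to the triples $(M_j,d_j,V_j)$ and independent random signs to the pairs $(M_j,V_j)$. This leaves $F$ unchanged and produces a density satisfying (1).

The true density is $f_0=f_{\xi_0}$ for an arbitrary $\xi_0\in\Xi$, with matrices $F_c^0$. Zero weights and repeated components are allowed, so $C$ may exceed the true order. Define
$$u_\xi=f_\xi/f_0-1,\qquad T_0=1+\max_c\|F_c^0\|_*,\qquad T(\xi)=\max\{T_0,|F_1|,\dots,|F_C|\}.$$
We abbreviate $h(f_\xi,f_0)$ to $h$, and note that $\|u_\xi\|_1\le2h$. Since $f_0$ is smooth and positive, $u_\xi$ and $f_\xi-f_0$ have comparable $C^r$ norms.

### 3.2. Properties under bounded concentration

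We use resolution of singularities in the following form (Hironaka, 1964; Watanabe, 2009, Chapter 2).

> Let $\phi_1,\dots,\phi_k$ be real analytic near a point, with none identically zero there. The point has a neighborhood $U$ that admits a proper surjective analytic map $\sigma:\widetilde U\to U$ from an analytic manifold, with two properties. First, $\sigma$ is a diffeomorphism over $\{\phi_1\cdots\phi_k\ne0\}$. Second, every point of $\widetilde U$ is the origin of coordinates in which each $\phi_l\circ\sigma$, and the Jacobian of $\sigma$, is a monomial times a nonvanishing analytic function.

Let $I\subset\{1,\dots,C\}$ be nonempty and let $T\ge T_0$. Write $\Xi_{I,T}$ for the compact set of parameters $\omega$ of mixtures $f_\omega=\sum_{c\in I}\pi_cf_{F_c}$ with all $|F_c|\le T$. Put $u_\omega=f_\omega/f_0-1$. Let $\Pi_{I,T}$ be the prior with $\operatorname{Dir}((\alpha_c)_{c\in I})$ weights and with each $\theta_c$ conditioned on $|F_c|\le T$.

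The factorization (3) and part (d) below are standard in Watanabe (2009). Parts (b) and (e) are what we need in addition.

**Lemma 3.** *Fix $I$, $T$, $r$ and $\zeta>0$. The following hold on $\Xi_{I,T}$.*

*(a) $\|u_\omega\|_{C^r}\le K\|u_\omega\|_1$.*

*(b) $\pi_c\le K\|u_\omega\|_1$ whenever $|F_c|\ge T_0$.*

*(c) Suppose $\omega_i\to\omega^*$ and $u_{\omega_i}/\|u_{\omega_i}\|_1\to v$ in $L^1$. Then $f_0v$ is a sum of terms $P(X)e^{\langle H,X\rangle}$, where $P$ is a polynomial and $H$ is one of the $F_c^*$ or $F_c^0$.*

*(d) For small $\epsilon$, the probability $\Pi_{I,T}(\|u_\omega\|_1\le\epsilon)$ is either zero or $\asymp\epsilon^\lambda\log^\kappa(1/\epsilon)$, for some $\lambda>0$ and $\kappa\ge0$.*

*(e) There is $\epsilon_0>0$ such that for each $t\in(0,1]$ there is a measurable map $S_t$ into $\Xi_{I,T}$, defined almost everywhere on $\{\|u_\omega\|_1\le\epsilon_0\}$, with*
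$$\|u_{S_t\omega}-tu_\omega\|_{C^r}\le\zeta t\|u_\omega\|_1,\qquad \Pi_{I,T}(S_t^{-1}A)\le Kt^{-K}\,\Pi_{I,T}(A)\tag{2}$$
*for all measurable $A$.*

**Proof of Lemma 3.** The set $\Xi_{I,T}$ lies in the analytic manifold
$$\Big\{\boldsymbol\pi\in\mathbb R^I:\sum\pi_c=1\Big\}\times\big(\mathcal V\times\mathbb R^p\times O(p)\big)^I.$$
It is cut out by nonnegativity of the functions $\pi_c$, $d_{cj}$ and $T^2-|\mathbf d_c|^2$. Apply resolution to these functions and to $\|u_\omega\|_2^2$. The last is analytic. It is not identically zero on any connected component, since each component contains both constant and nonconstant densities $f_\omega$.

Take coordinates $y$ centered at a point lying over some $\omega^*\in\Xi_{I,T}$. Then $\|u\|_2\asymp|y^a|$ for a multi-index $a$. In the $C^r$-valued Taylor series of $u$, every monomial not divisible by $y^a$ must therefore have coefficient zero. Hence
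$$u=y^av(y),\qquad v\text{ analytic with values in }C^r,\qquad v(0)\ne0.\tag{3}$$
On a sufficiently small cube around the origin,
$$\|v(y)\|_1\asymp\|v(y)\|_{C^r}\asymp1,\qquad\|v(y')-v(y)\|_{C^r}\le\zeta\|v(y)\|_1.\tag{4}$$
However small these cubes are chosen, properness and compactness show that finitely many of their images cover $\Xi_{I,T}$.

(a) This follows from (3) and (4).

(b) If $|F_c^*|<T_0$, shrink the cube so that $|F_c|<T_0$ throughout it. Otherwise, let $\mathcal V'$ be a component of $\mathcal V$ containing a mode of $F_c^*$. On $\mathcal V'$, the function $\langle F_c^*,\cdot\rangle$ attains the value $\|F_c^*\|_*\ge T_0$, so it differs from every $\langle F_l^0,\cdot\rangle$.

Let $w(y)$ be the sum of the terms $\pi_lf_{F_l}$ for which $\langle F_l^*,\cdot\rangle=\langle F_c^*,\cdot\rangle$ on $\mathcal V'$. For every $l$, each Taylor coefficient of $\pi_lf_{F_l}$ at $y=0$ is a polynomial in $X$ times $e^{\langle F_l^*,X\rangle}$. By Lemma 2, whenever a Taylor coefficient of $f_\omega-f_0$ vanishes, the corresponding coefficient of $w$ vanishes on $\mathcal V'$. Thus $|w|\le K|y^a|\le K\|u\|_1$ on $\mathcal V'$. On $\Xi_{I,T}$ all weights are nonnegative, so $w\ge\pi_c/K$.

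(c) Lift the sequence, pass to a convergent subsequence, and center the coordinates at its limit. By (3), the limit $v$ is a multiple of $v(0)$. The function $f_0v(0)$ is a Taylor coefficient of $f_\omega-f_0$, so it has the stated form.

(d) The constraint functions have constant signs on each open orthant of a cube. Each orthant therefore maps diffeomorphically either into $\Xi_{I,T}$ or into its complement. Retain the orthants of the first kind; their images cover $\Xi_{I,T}$ up to a null set.

By (1), the prior pulls back on a retained orthant to a density $\asymp\prod_l|y_l|^{\beta_l-1}$. Integrability forces $\beta_l>0$. Under this product density, $-\log|y^a|$ is a constant plus a sum of independent exponential variables with rates $\beta_l/a_l$, over those $l$ with $a_l>0$. If $a\ne0$, the orthant therefore contributes $\asymp\epsilon^\lambda\log^\kappa(1/\epsilon)$, where $\lambda$ is the smallest rate and $\kappa+1$ is its multiplicity. If $a=0$, it contributes nothing for small $\epsilon$. The total probability lies between the maximum and the sum of these finitely many contributions.

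(e) Choose $\epsilon_0$ so small that the cubes with $a=0$ do not meet $\{\|u\|_1\le\epsilon_0\}$. In each remaining orthant, select $l$ with $a_l>0$ and multiply $y_l$ by $t^{1/a_l}$. This maps the orthant into itself and multiplies $y^a$ by $t$. It multiplies the mass of every set under the product density by $t^{\beta_l/a_l}$. Define $S_t\omega$ using the first orthant whose image contains $\omega$. Then (2) follows from (3) and (4), after summing over orthants. $\square$

### 3.3. Properties on the whole parameter space

Let $J=J(\xi)=\{c:|F_c|>T_0\}$ and $\tau=\sum_{c\in J}\pi_c$. Let $g$ and $f_\omega$ be the normalized submixtures on $J$ and $J^c$. Then
$$u_\xi=(1-\tau)u_\omega+\tau(g/f_0-1),\tag{5}$$
where a term with coefficient zero is omitted.

**Lemma 4.** *For fixed $r$ and all $\xi\in\Xi$,*
$$\tau+(1-\tau)\|u_\omega\|_{C^r}\le K\|u_\xi\|_1.$$

**Proof of Lemma 4.** By (5) and Lemma 3(a), it suffices to bound $\tau$. Suppose that $\|u_\xi\|_1/\tau\to0$ along a sequence. After passing to a subsequence, $|F_c|\to\infty$ for $c$ in a fixed set $J'$, and $|F_c|\le T$ for the other $c$. Write the decomposition (5) for $J'$ as
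$$u_\xi=(1-\tau')u_{\omega'}+\tau'(g'/f_0-1).$$
Lemma 3(a) gives $(1-\tau')\|u_{\omega'}\|_\infty\le K(\|u_\xi\|_1+2\tau')$.

Fix $\zeta>0$. By Lemma 1(c), eventually there is a set $E$ with $P_0(E)\le\zeta$ that carries at least $3/4$ of the mass of each component in $J'$. Integrating the decomposition over $E$ gives
$$\tfrac34\tau'\le\int_Eu_\xi\,dP_0+K\zeta(\|u_\xi\|_1+\tau'),\tag{6}$$
with $K$ independent of $\zeta$. For small $\zeta$, this yields $\tau'\le4\|u_\xi\|_1$, and hence $(1-\tau')\|u_{\omega'}\|_1\le9\|u_\xi\|_1$. By Lemma 3(b), the components in $J\setminus J'$ have total weight at most $K(1-\tau')\|u_{\omega'}\|_1$. Thus $\tau\le K\|u_\xi\|_1$ along the subsequence, a contradiction. $\square$

**Lemma 5.** *Fix $r$ and $\zeta>0$.*

*(a) $\|u_\xi\|_{C^r}\le K\,T(\xi)^{m+r}\|u_\xi\|_1$ for all $\xi$.*

*(b) For every $T\ge1$, the set $\{u_\xi/\epsilon:\epsilon>0,\ \|u_\xi\|_1\le\epsilon,\ T(\xi)\le T\}$ is covered by $KT^K$ sets of $C^r$ diameter at most $\zeta$.*

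**Proof of Lemma 5.** Write
$$\frac{u_\xi}{\epsilon}=\frac{(1-\tau)u_\omega-\tau}{\epsilon}+\sum_{c\in J}\frac{\pi_c}{\epsilon}\,\frac{f_{F_c}}{f_0}.$$
By Lemma 4, the first term is bounded in $C^{r+1}$, so it lies in a fixed compact subset of $C^r$. The same lemma gives $\pi_c/\epsilon\le K$. By Lemma 1(b), the sum has norm at most $KT^{m+r}$, and it is $KT^{m+r}$-Lipschitz in the variables $(\pi_c/\epsilon,F_c)$. This proves (a), and a grid in these variables proves (b). $\square$

Define $W(\epsilon)=\Pi(\|u_\xi\|_1\le\epsilon)$.

**Lemma 6.** *(a) There are $\lambda>0$ and $\kappa\ge0$ such that $W(\epsilon)\asymp\epsilon^\lambda\log^\kappa(e/\epsilon)$ on $(0,1]$.*

*(b) For all $\epsilon,T>0$, we have $\Pi(\|u_\xi\|_1\le\epsilon,\ T(\xi)>T)\le Ke^{-T/K}W(\epsilon)$.*

*(c) Lemma 3(e) holds with $(\Xi,\Pi)$ in place of $(\Xi_{I,T},\Pi_{I,T})$, and the maps satisfy $T(S_t\xi)=T(\xi)$.*

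**Proof of Lemma 6.** Condition on $J$; each of its values has positive prior probability. By the aggregation property of the Dirichlet distribution, $\tau$, $\omega$ and the parameters of $g$ are independent. The law of $\omega$ is $\Pi_{J^c,T_0}$. If $J$ is empty, then $\tau=0$. If $J$ is a nonempty proper subset, then $\tau$ has a beta density $\asymp\tau^{\alpha_J-1}$ on $(0,1/2]$, where $\alpha_J=\sum_{c\in J}\alpha_c$.

For small $\epsilon$, Lemma 4 excludes $J^c=\emptyset$ on $\{\|u_\xi\|_1\le\epsilon\}$. Together with (5), it gives
$$\{\tau\le\epsilon/4,\ \|u_\omega\|_1\le\epsilon/2\}\subset\{\|u_\xi\|_1\le\epsilon\}\subset\{\tau\le K\epsilon,\ \|u_\omega\|_1\le K\epsilon\}.$$
By Lemma 3(d), the first and last events have comparable probabilities, which are zero or of the form in (a). Also $W(\epsilon)>0$, because $\Pi$ has full support. Summing over $J$ proves (a).

Given $J$, the last event is independent of $T(\xi)$, which has an exponential tail by (1). This proves (b) for small $\epsilon$. For other $\epsilon$ it is immediate, since $W(\epsilon)$ is bounded below.

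For (c), keep $J$ and the parameters of $g$ unchanged. Replace $\tau$ by $t\tau$, and replace $\omega$ by its image under Lemma 3(e) with accuracy $\zeta'$. This preserves $T(\xi)$, and independence gives the measure bound in (2). Furthermore,
$$u_{S_t\xi}-tu_\xi=(1-t\tau)(u_{S_t\omega}-tu_\omega)+t(1-t)\tau u_\omega.$$
By Lemma 4, this has $C^r$ norm at most $Kt(\zeta'+\epsilon_0)\|u_\xi\|_1$, with $K$ independent of $\zeta'$. Choose $\zeta'$ small and then $\epsilon_0$ small. $\square$

By part (b), we can fix $T_1$ such that, for every $\epsilon>0$,
$$\Pi(\|u_\xi\|_1\le\epsilon,\ T(\xi)\le T_1)\ge W(\epsilon)/2.\tag{7}$$

## 4. Posterior contraction

Write
$$R_N(\xi)=\prod_{i=1}^N\frac{f_\xi(X_i)}{f_0(X_i)},\qquad I_N(A)=\int_AR_N\,d\Pi,\qquad\Pi_N(A)=\frac{I_N(A)}{I_N(\Xi)}.$$

### 4.1. The rate in probability

Part (a) of the next lemma is the square root argument of Walker (2004). Part (b) adapts the evidence bound of Ghosal, Ghosh and van der Vaart (2000).

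**Lemma 7.** *(a) The sequence $\sqrt{I_N(A)}$ is a supermartingale. If every average of $\{f_\xi:\xi\in A\}$ is at Hellinger distance at least $\delta$ from $f_0$, then $\mathbb E\sqrt{I_N(A)}\le\sqrt{\Pi(A)}\,e^{-N\delta^2/2}$.*

*(b) For $x\ge0$, with probability at least $1-e^{-x^2/4}$,*
$$\min_{k\le2N}I_k(\Xi)\ge K^{-1}e^{-x}W(N^{-1/2}).$$
*Consequently, for every measurable $A$,*
$$\mathbb E\,\Pi_N(A)\le e^{-x^2/4}+Ke^x\,\Pi(A)/W(N^{-1/2}).\tag{8}$$

**Proof of Lemma 7.** (a) We have $I_{k+1}(A)/I_k(A)=\bar f(X_{k+1})/f_0(X_{k+1})$, where $\bar f$ is the average of $f_\xi$ under $\Pi_k(\cdot\mid A)$. The conditional mean of the square root of this ratio is $1-h^2(\bar f,f_0)/2$.

(b) Put $\epsilon=N^{-1/2}$ and $U=\{\|u_\xi\|_\infty\le\epsilon/2\}$. By (7) and Lemmas 5(a) and 6(a), $\Pi(U)\ge W(\epsilon)/K$. Let $\phi$ be the average of $\log(1+u_\xi)$ under $\Pi(\cdot\mid U)$. Then $|\phi|\le\epsilon$ and $P_0\phi\ge-\epsilon^2/4$. Jensen's inequality gives
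$$I_k(\Xi)\ge\Pi(U)\exp\sum_{i\le k}\phi(X_i).$$
By Hoeffding's maximal inequality, the sum is at least $-x-1/2$ for all $k\le2N$, except with probability $e^{-x^2/4}$. Finally, (8) follows from $\mathbb EI_N(A)=\Pi(A)$. $\square$

**Theorem 1 (Parametric rate).** *Let $\Pi$ satisfy (1), and let $f_0$ be any mixture of at most $C$ $\mathcal{ML}$ densities.*

*(a) For all $N\ge1$ and $x\ge1$,*
$$\mathbb E\max_{N\le k\le2N}\Pi_k\big(h>x/\sqrt N\ \text{ or }\ T(\xi)>x^2\big)\le Ke^{-x^2/K}.$$

*(b) For fixed $r\ge0$ and $q\ge1$, we have $\mathbb E\int\|f_\xi-f_0\|_{C^r}^q\,d\Pi_N\le KN^{-q/2}$.*

*(c) The rate cannot be improved: $\lim_{\delta\downarrow0}\sup_N\mathbb E\,\Pi_N(h\le\delta/\sqrt N)=0$.*

**Proof of Theorem 1.** (a) Put $\epsilon=N^{-1/2}$ and $x_j=2^jx$ for $j\ge0$. The set in question is covered by
$$A_j=\{x_j\epsilon<h\le2x_j\epsilon,\ T(\xi)\le x_j^2\},\qquad A_j'=\{h\le2x_j\epsilon,\ T(\xi)>x_j^2\}.$$
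Lemma 6 gives
$$\Pi(A_j)\le Kx_j^\lambda W(\epsilon),\qquad\Pi(A_j')\le Kx_j^\lambda e^{-x_j^2/K}W(\epsilon).$$
By Lemma 5(b), $A_j$ splits into at most $Kx_j^K$ pieces, on each of which the functions $u_\xi$ have uniform diameter at most $x_j\epsilon/3$.

The function $\psi(u)=\sqrt{1+|u|}-1$ is $\frac12$-Lipschitz and satisfies $\psi(u)\le|\sqrt{1+u}-1|\le3\psi(u)$ for $u\ge-1$. Every average $\bar f$ over a piece therefore satisfies
$$h(\bar f,f_0)\ge\|\psi(\bar f/f_0-1)\|_2\ge x_j\epsilon/3-x_j\epsilon/6=x_j\epsilon/6.$$

Let $Y_k$ be the sum of $\sqrt{I_k(A)}$ over all the pieces and all the sets $A_j'$. By Lemma 7(a), $Y_k$ is a nonnegative supermartingale, and for some $c>0$,
$$\mathbb EY_N\le K\sqrt{W(\epsilon)}\sum_jx_j^Ke^{-x_j^2/K}\le K\sqrt{W(\epsilon)}\,e^{-2cx^2}.$$
The maximal inequality gives $\sup_{k\ge N}Y_k^2\le W(\epsilon)e^{-2cx^2}$, except with probability $Ke^{-cx^2}$. The numerator of the posterior probability is at most $Y_k^2$. By Lemma 7(b), the maximum in (a) is thus at most $Ke^{x-2cx^2}$, except with probability $Ke^{-cx^2}+e^{-x^2/4}$. This proves (a).

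(b) Outside the set in (a), Lemma 5(a) gives $\sqrt N\|u_\xi\|_{C^r}\le Kx^{2(m+r)+1}$. Integrate the tail bound over $x$.

(c) For $\delta\le1/2$, Lemma 6(a) gives $W(2\delta\epsilon)/W(\epsilon)\le K\delta^\lambda\log^\kappa(e/\delta)$, uniformly in $N$. In (8), let $\delta\to0$ and then $x\to\infty$. $\square$

### 4.2. The almost sure rate

In this subsection we fix $r=m$ and write
$$L_N=\sqrt{2\log\log N},\qquad\mathbb G_N\phi=N^{-1/2}\sum_{i\le N}\{\phi(X_i)-P_0\phi\}.$$
Apply Theorem 1(a) at $N=2^j$, with $x^2$ a large multiple of $\log j$. The resulting bounds are summable. Hence there is a constant $K_1\ge2$ such that
$$\Pi_N(\Omega_N)\to1\ \text{ a.s.},\qquad\Omega_N=\{\|u_\xi\|_1\le K_1L_N/\sqrt N,\ T(\xi)\le K_1L_N^2\}.\tag{9}$$

**Lemma 8.** *There is a constant $K_*$ such that, for each $\rho>0$, the following hold almost surely for all large $N$.*

*(a) $|\mathbb G_N\phi|\le K_*L_N\|\phi\|_{C^r}$ for all $\phi\in C^r$.*

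*(b) $\mathbb G_Nu_\xi\le(1+\rho)L_N\|u_\xi\|_2$ on $\Omega_N$.*

*(c) Put $z_\xi=\sqrt Nu_\xi$ and $Q_N(z)=\mathbb G_Nz-\|z\|_2^2/2$. Uniformly on $\Omega_N$,*
$$\log R_N(\xi)=Q_N(z_\xi)+o(1),\qquad\sqrt N\,h=\big(\tfrac12+o(1)\big)\|z_\xi\|_2.$$

**Proof of Lemma 8.** (a) Since $r>m/2$, the Sobolev embedding makes $\delta_{X_i}-P_0$ bounded, centered, independent vectors in the Hilbert space dual to $H^r(\mathcal V)$. For such vectors of norm at most $b$, the probability that one of the first $N$ partial sums has norm at least $x$ is at most $2e^{-x^2/(2Nb^2)}$ (Pinelis, 1994, Theorem 3.5). Apply the Borel–Cantelli lemma along $N=2^j$, and use $\|\phi\|_{H^r}\le K\|\phi\|_{C^r}$.

(b) Fix $\zeta\in(0,1)$ and let $N_j=\lceil(1+\zeta)^j\rceil$. Consider the functions $u_\xi/\|u_\xi\|_2$ with $u_\xi\neq0$ and $T(\xi)\le K_1L_{N_j}^2$. By Lemma 5, this family contains a $\zeta$-net in $C^r$ with at most $(\log j)^K$ elements, for large $j$. Each element $v$ has mean zero, variance one and $\|v\|_\infty\le(\log j)^K$. Bernstein's maximal inequality gives
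$$\mathbb P\Big\{\max_{k\le N_j}\sum_{i\le k}v(X_i)>(1+\zeta)L_{N_j}\sqrt{N_j}\Big\}\le j^{-(1+\zeta)^2+o(1)}.$$
These bounds are summable over $j$ and over the nets. For $N_{j-1}<N\le N_j$, part (a) then yields, eventually,
$$\mathbb G_Nu_\xi\le\{(1+\zeta)^2+K_*\zeta\}L_N\|u_\xi\|_2\quad\text{on }\Omega_N.$$
Take $\zeta$ small.

(c) By Lemma 5(a), $\|u_\xi\|_{C^r}\le KL_N^K/\sqrt N$ on $\Omega_N$. This gives the statement about $h$. Expanding the logarithm and using $P_0u_\xi=0$,
$$\log R_N(\xi)=Q_N(z_\xi)-\tfrac12\sqrt N\,\mathbb G_N(u_\xi^2)+O(N\|u_\xi\|_\infty^3).$$
By (a), the last two terms are $O(L_N^K/\sqrt N)$. $\square$

For the lower bound, we need a direction that carries a fixed share of the local prior mass.

**Lemma 9.** *Fix $\zeta\in(0,1)$. For every small $\epsilon$ there is a function $v_\epsilon$ with $P_0v_\epsilon=0$, $\|v_\epsilon\|_2=1$ and $\|v_\epsilon\|_{C^r}\le K$, such that*
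$$\Pi\big(\|u_\xi/\epsilon-v_\epsilon\|_{C^r}\le\zeta,\ T(\xi)\le T_1\big)\ge W(\epsilon)/K.$$

**Proof of Lemma 9.** By Lemma 6(a), there is a constant $\Lambda$ such that $W(\Lambda\epsilon)\ge4W(\epsilon)$ for small $\epsilon$. By (7), the set $\{\epsilon<\|u_\xi\|_1\le\Lambda\epsilon,\ T(\xi)\le T_1\}$ has prior mass at least $W(\epsilon)$. By Lemma 5(b), it has a subset $A$ of mass at least $W(\epsilon)/K$ on which $u_\xi/\epsilon$ has $C^r$ diameter at most $\zeta/2$.

Let $w$ be one of these functions. Lemma 5(a) gives $1\le\|w\|_2\le\|w\|_{C^r}\le K$. Put $t=1/\|w\|_2$ and $v_\epsilon=tw$. The map $S_t$ of Lemma 6(c), taken with accuracy $\zeta/(2\Lambda)$, sends almost all of $A$ into the required set. Since $t\ge1/K$, the measure bound in (2) finishes the proof. $\square$

**Theorem 2 (Law of the iterated logarithm).** *Under the assumptions of Theorem 1, almost surely,*
$$\limsup_{N\to\infty}\ \Pi_N\Big(h>a\sqrt{\frac{\log\log N}{N}}\Big)=\begin{cases}0,&a>1/\sqrt2,\\[2pt]1,&a<1/\sqrt2.\end{cases}$$

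**Proof of Theorem 2.** Write $s=\|z_\xi\|_2$. By (9) and Lemma 8(c), we may work on $\Omega_N$, where the value $a=1/\sqrt2$ corresponds to $s=(1+o(1))L_N$.

*Upper bound.* Fix $\rho\in(0,1/8)$ and let $A_N=\{\xi\in\Omega_N:s\ge(1+4\rho)L_N\}$. It suffices to show that $\Pi_N(A_N)\to0$ almost surely.

Put $t=1-\rho$. By Lemma 8(b), on $A_N$,
$$Q_N(tz_\xi)-Q_N(z_\xi)=\rho\{(1-\rho/2)s^2-\mathbb G_Nz_\xi\}\ge\rho s^2\Big\{1-\frac\rho2-\frac{1+\rho}{1+4\rho}\Big\}\ge\frac32\rho^2s^2.$$
Take $S_t$ from Lemma 6(c), with accuracy $\zeta=\rho^2/(2K_*+4)$. Since $t(1+\zeta)\le1$ and $T(\xi)$ is preserved, $S_t$ maps $\Omega_N$ into itself for large $N$. By (2) and Lemma 8(a), on $A_N$,
$$|Q_N(z_{S_t\xi})-Q_N(tz_\xi)|\le K_*L_N\zeta s+2\zeta s^2\le\rho^2s^2/2.$$
Lemma 8(c) now gives $R_N(\xi)\le e^{1-\rho^2L_N^2}R_N(S_t\xi)$ on $A_N$, eventually. Integrating and applying the measure bound in (2), we obtain
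$$I_N(A_N)\le Ke^{-\rho^2L_N^2}I_N(\Xi).$$
Hence $\Pi_N(A_N)\to0$.

*Lower bound.* Fix $\beta\in(0,1)$ and let $B_N=\{\xi\in\Omega_N:s\le\beta L_N\}$. It suffices to show that $\liminf\Pi_N(B_N)=0$ almost surely.

Fix a small $\zeta>0$. Put $\epsilon_N=L_N/\sqrt N$, and let $v_N=v_{\epsilon_N}$ be the nonrandom function from Lemma 9. We claim that, almost surely,
$$\mathbb G_Nv_N\ge(1-\zeta)L_N\quad\text{for infinitely many }N.\tag{10}$$
Let $N_j=q^j$ for an integer $q\ge2$. The events
$$\sum_{N_{j-1}<i\le N_j}v_{N_j}(X_i)\ge(1-\zeta/2)L_{N_j}\sqrt{N_j-N_{j-1}}$$
are independent. The functions $v_N$ are uniformly bounded, so the Berry–Esseen theorem shows that these events have probability at least $1/j$ for large $j$. Infinitely many of them therefore occur. By Lemma 8(a), the first $N_{j-1}$ observations contribute at most $KL_{N_j}\sqrt{N_j/q}$ in absolute value. Taking $q$ large proves (10).

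The set in Lemma 9, with $\epsilon=\epsilon_N$, lies in $\Omega_N$ for large $N$. On it, $\|z_\xi-L_Nv_N\|_{C^r}\le\zeta L_N$. At the times in (10), Lemma 8 therefore gives
$$I_N(\Xi)\ge K^{-1}W(\epsilon_N)\exp\big[\{\tfrac12-(K_*+3)\zeta\}L_N^2\big].$$
On the other hand, $\Pi(B_N)\le W(\epsilon_N)$. By Lemma 8(b), on $B_N$,
$$Q_N(z_\xi)\le(1+\zeta)L_Ns-s^2/2\le\{\tfrac12-\tfrac12(1-\beta)^2+\zeta\}L_N^2.$$
Choose $\zeta$ so that $(K_*+4)\zeta<(1-\beta)^2/2$. Then $\Pi_N(B_N)\to0$ along the times in (10). $\square$

**Remark for Theorem 2.** The theorem implies both the weak and the strong consistency theorems of Sengupta et al. (2017), and its proof uses neither. The constant $1/\sqrt2$ does not depend on $n$, $p$, $C$, the hyperparameters or the true density.

### 4.3. The worst-case rate

The constants in Theorem 1 depend on $f_0$. We now show that this dependence can be unavoidable, even over a compact set of true parameters.

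In the next two lemmas, $C\ge2$ and $\alpha>0$ is a lower bound for the $\alpha_c$. We take $f_0=f_H$, with all $F_c^0=H$, where $H$ has distinct positive singular values. The map $(M,\mathbf d,V)\mapsto MDV^T$ is a finite-to-one local diffeomorphism over a neighborhood of $H$. By (1), each $F_c$ thus has Lebesgue density $\asymp1$ near $H$.

**Lemma 10.** *For $\epsilon\in(0,1]$, the following hold.*

*(a) $W(\epsilon)\ge K^{-1}\epsilon^{np+(C-1)np/2}$.*

*(b) For each fixed integer $q\ge2$ there is $L=L(n,p,q)$ such that $W(\epsilon)\ge K^{-1}\epsilon^{L+npC/q}$ whenever $C\ge L$.*

**Proof of Lemma 10.** It suffices to treat small $\epsilon$. Put $G_c=F_c-H$, and let $w$ be the probability vector proportional to $(\pi_c/Z(F_c))_c$. The prior density of $(w,G_1,\dots,G_C)$ is bounded below when the $G_c$ are small and the $w_c$ are bounded away from zero. In that region, $f_\xi/f_0$ is a bounded scalar multiple of
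$$\varphi(X)=\sum_cw_ce^{\langle G_c,X\rangle}.$$
Since $P_0u_\xi=0$, we have $\|u_\xi\|_1\le K\epsilon$ whenever $\varphi$ is uniformly within $K\epsilon$ of a constant.

(a) Require all $w_c\ge1/(2C)$, require $|G_c|\le\sqrt\epsilon$ for $c\ge2$, and require $|\sum_cw_cG_c|\le\epsilon$. Taylor expansion gives $\varphi=1+O(\epsilon)$. This set has volume at least $K^{-1}\epsilon^{np+(C-1)np/2}$.

(b) Let $\Phi(Y)$ list the monomials of degrees $1,\dots,q-1$ in the entries of $Y\in\mathbb R^{n\times p}$. Let $\bar\Phi$ be its mean when the entries are independent standard normal. The law of $\Phi(Y)$ is not supported in any affine hyperplane, so $\bar\Phi$ is interior to the convex hull of the range of $\Phi$. We can therefore choose $Y_1^*,\dots,Y_L^*$ and weights $w_c^*>0$ such that
$$\sum_{c\le L}w_c^*(1,\Phi(Y_c^*))=(1,\bar\Phi)$$
and the vectors $(1,\Phi(Y_c^*))$ span the whole space.

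Fix a small $\zeta>0$. For $c\le L$, let $|Y_c-Y_c^*|\le\zeta$. For $c>L$, let $|Y_c|\le1$ and $w_c\in[\zeta/C,2\zeta/C]$. By the spanning property, the linear system
$$\sum_{c\le C}w_c(1,\Phi(Y_c))=(1,\bar\Phi)$$
has a solution $(w_1,\dots,w_L)$ with $w_c\ge w_c^*/2$. Allow these $L$ weights to vary by at most $\epsilon$ while keeping their sum fixed, and put $G_c=\epsilon^{1/q}Y_c$. The resulting set has volume at least $K^{-1}\epsilon^{L+npC/q}$.

On this set, for $j<q$, the sum $\sum_cw_c\langle Y_c,X\rangle^j$ is within $K\epsilon$ of the $j$-th moment of a centered normal variable with variance $|X|^2=p$. That moment does not depend on $X$. Taylor expansion now shows that $\varphi$ is within $K\epsilon$ of a constant. $\square$

Choose distinct numbers $k_2,\dots,k_C$ with $k_c\|H\|_*>\sqrt p\,T_0$, and put
$$v^*=\frac1{C-1}\sum_{c=2}^C\frac{f_{k_cH}}{f_0}-1.$$

**Lemma 11.** *There is $\zeta>0$ such that, for $0<\delta\le\zeta$,*
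$$\Pi(\|u_\xi-\delta v^*\|_1\le\zeta\delta)\le K\delta^{np+(C-1)\alpha}.$$

**Proof of Lemma 11.** We first show that $|J(\xi)|\ge C-1$ on this set when $\zeta$ is small. Otherwise there is a sequence with $\delta\to0$, $u_\xi/\delta\to v^*$ in $L^1$, and $|J(\xi)|\le C-2$. Pass to a subsequence and decompose as in the proof of Lemma 4, with $\omega'$ converging to some $\omega^*$.

Lemma 4 gives $\tau'\le K\delta$. Divide (6) by $\delta$. Since $v^*$ is bounded and $P_0(E)$ can be made arbitrarily small, we get $\tau'/\delta\to0$. Hence $u_{\omega'}/\delta\to v^*$.

Let $\mathcal V'$ be the component of $\mathcal V$ containing the mode of $H$. By Lemma 2, $v^*\neq0$. By Lemmas 3(c) and 2, each function $k_c\langle H,\cdot\rangle$ agrees on $\mathcal V'$ with $\langle F_l^*,\cdot\rangle$ for some $l$. Distinct values of $c$ require distinct values of $l$. Evaluating at the mode gives $\sqrt p\,|F_l^*|\ge k_c\|H\|_*>\sqrt p\,T_0$. Thus eventually $|J(\xi)|\ge C-1$, a contradiction.

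For small $\zeta$, Lemma 4 now shows that on the set in question $|J|=C-1$ and $\tau\le K\delta$. It also shows that the remaining component satisfies $|F|\le T_0$ and $\int|f_F-f_H|\,d\mu\le K\delta$.

The mean of $f_F$ is $\nabla\log Z(F)$. The function $\log Z$ is strongly convex on bounded sets, because $\mathcal V$ lies in no affine hyperplane. Therefore $|F-H|\le K\delta$. Given $J$, the conditions on $\tau$ and $F$ are independent, and their probabilities are at most $K\delta^{(C-1)\alpha}$ and $K\delta^{np}$. $\square$

Part (a) of the following theorem is a standard bound, included to match the lower bound in part (b).

**Theorem 3 (Worst-case rate).** *Let $\Pi$ satisfy (1).*

*(a) There is a constant $K$, not depending on $\xi_0$, such that for all $\xi_0\in\Xi$ and $N\ge2$,*
$$\mathbb E\,\Pi_N\Big(h^2>K\,\frac{\log N+\max_c|F_c^0|}{N}\Big)\le\frac1N.$$

*(b) Let all $\alpha_c\ge\alpha>0$. Suppose either that $C\ge2$ and $\alpha>np/2$, or that $C$ exceeds a threshold depending only on $n,p,\alpha$. Then there are $a>0$ and mixtures $f^{(N)}$ of $C$ fixed $\mathcal{ML}$ densities, with only the weights depending on $N$, such that*
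$$\mathbb E_{f^{(N)}}\,\Pi_N\big(h(f_\xi,f^{(N)})\le a\sqrt{\log N/N}\big)\to0.$$

**Proof of Theorem 3.** (a) In this part, constants do not depend on $\xi_0$. Put $t=\log N+\max_c|F_c^0|$. Since $h^2\le2$, we may assume $t\le N$.

Consider the set on which $\pi_c\ge(1-1/N)\pi_c^0$ and $|F_c-F_c^0|\le1/N$ for all $c$. The condition on the weights defines a copy of the simplex scaled by $1/N$, which has Dirichlet mass at least $N^{-K}$. The condition on $F_c$ holds when $\theta_c$ is within $K^{-1}N^{-2}$ of $\theta_c^0$. By (1), the set has mass at least $e^{-Kt}$. Lemma 1(b) gives $R_N\ge1/K$ on it, so $I_N(\Xi)\ge e^{-Kt}$ for all data.

By the same lemma, $\{\max_c|F_c|\le K_2t\}$ splits into at most $(K_2N)^K$ pieces of $L^1$ diameter at most $1/N$. Recall that $h^2$ is bounded by the $L^1$ distance. If a piece meets $\{h^2>K_3t/N\}$ and $K_3$ is large, all its averages are thus at distance at least $\frac12\sqrt{K_3t/N}$ from $f_0$. Using $\Pi_N\le\sqrt{\Pi_N}$, Lemma 7(a) and (1),
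$$\mathbb E\,\Pi_N(h^2>K_3t/N)\le e^{Kt}\big\{(K_2N)^Ke^{-K_3t/8}+Ke^{-K_2t/K}\big\}.$$
Choose $K_2$ large and then $K_3$ large.

(b) Take $f_0=f_H$, and take $v^*$ and $\zeta$ as in Lemma 11. For $b\in(0,1]$ and large $N$, put
$$\delta=b\sqrt{\log N/N},\qquad f^{(N)}=f_0(1+\delta v^*),\qquad A_N=\{h(f_\xi,f^{(N)})\le\zeta\delta/2\}.$$
The density $f^{(N)}$ is a mixture of $f_H,f_{k_2H},\dots,f_{k_CH}$ with positive weights. Lemma 11 gives $\Pi(A_N)\le K\delta^{np+(C-1)\alpha}$.

If $\alpha>np/2$, the exponent in Lemma 10(a) is strictly smaller than $np+(C-1)\alpha$. For arbitrary $\alpha$, fix $q\geq2$ with $q>2np/\alpha$. The exponent in Lemma 10(b) is then strictly smaller once $C$ is large in terms of $n,p,\alpha$.

In either case, (8) with $x=2\sqrt{\log N}$ gives $\mathbb E_{f_0}\Pi_N(A_N)\le N^{-c}$ for large $N$, where $c>0$ does not depend on $b$. By the Cauchy–Schwarz inequality,
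$$\mathbb E_{f^{(N)}}\Pi_N(A_N)\le N^{-c/2}\big(1+\delta^2\|v^*\|_2^2\big)^{N/2}\le N^{(b^2\|v^*\|_2^2-c)/2}.$$
This tends to zero for small $b$. Take $a=\zeta b/2$. $\square$

**Remark for Theorem 3.** Under their identifiability condition, Rousseau and Mengersen (2011) show that small Dirichlet parameters force the surplus weights down to nearly $N^{-1/2}$. That conclusion fails for $\mathcal{ML}$ mixtures. Fix any $\alpha,\gamma>0$ and let $f_0=f_H$. The event that the $C-1$ smallest weights sum to at most $N^{-\gamma}$ has prior mass at most $KN^{-\gamma\alpha(C-1)}$. Apply (8) with $x=2\sqrt{\log N}$, and Lemma 10(b) with $q>np/(\gamma\alpha)$. For all sufficiently large $C$, the expected posterior probability of this event tends to zero.

## 5. Discussion and future directions

For the conjugate $\mathcal{ML}$ mixture model, we have determined the contraction rate at every true density in the model, both in probability and almost surely. Neither the unbounded likelihood nor surplus components change these rates. A factor of $\sqrt{\log N}$ can appear when the true weights vary with the sample size.

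Several questions remain open. Theorem 2 does not decide the critical case $a=1/\sqrt2$. Theorem 3 does not decide whether the logarithm is needed when both $C$ and the Dirichlet parameters are small. Our proofs use the existence of the exponents $\lambda$ and $\kappa$ but do not compute them. Finally, the hyperparameters are fixed throughout, so empirical priors whose strength grows with $N$ require a separate analysis.
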